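# When Gradient Disagreement Separates Learning from Memorization in Looped Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient contributions of a shared block can be squared after they are summed or before. The first order gives sharpness, the trace of the Gauss–Newton matrix. The second gives a pooled energy, which exceeds sharpness by the disagreement among the contributions. We show that this difference changes sample complexity exponentially. Over linear recurrent networks of all widths, sharpness controls the $L^2$ norm of the frequency response, whereas pooled energy controls its $L^1$ norm. Suppose a network reads isotropic Gaussian inputs during the first half of its $T$ loops. Penalizing pooled energy learns targets such as the sum of the inputs from polylogarithmically many examples. Penalizing sharpness, at any data-dependent strength, does asymptotically no better than predicting zero from $o(T)$ examples. The separation holds for global minimizers and for a two-stage gradient procedure. For nonexpansive networks it also holds when both energies are measured on the training sample. In looped matrix sensing, cancellation among contributions removes the low-rank recovery guarantee known for flat untied networks.

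## 1 Introduction

A looped network applies one block many times, so the gradient of its shared parameters is a sum over applications. Tian and Shen [1] asked when the disagreement hidden by this sum can improve prediction. Their optimizer, LoopAda, pools the squared contributions where Adam squares their sum. They prove a risk advantage after one update, and over iterates 6 through 16 in a model with two predictors. In their explicit models the block is built so that contributions disagree on nuisance coordinates, and the advantage reverses when they disagree on signal coordinates. This leaves open whether disagreement identifies noise when no such alignment has been arranged.

We show that it does in linear recurrent networks with isotropic inputs. We use the two squared-gradient statistics as penalties. The square of the sum is the sharpness $S$, and the sum of squares, multiplied by the number of loops $T$, is the pooled energy $Q$.

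Consider learning the normalized sum of $T/2$ inputs from $n$ noiseless examples, with $\log^3T\ll n\ll T$. An accumulator performs the same operation in every loop. Its contributions agree, and their agreement makes it sharp. A network that memorizes the sample can send each loop through different coordinates, so that its contributions are orthogonal. Our results give the following comparison.

| Network | Sharpness $S$ | Pooled energy $Q$ | Excess risk |
|---|---|---|---|
| Accumulator | $\Theta(T^2)$ | $\Theta(T^2)$ | $0$ |
| Flattest interpolant | $O(nT)$ | $\Omega(nT^2/\log^2T)$ | at least $1-o(1)$ |

The difficulty is to control all other networks. A predictor has realizations of every large width, including unstable ones whose contributions cancel. We prove that no accurate network is flat, and that no inaccurate interpolant has small pooled energy.

- **Penalties induced on the predictor.** Away from the ends of the input window, sharpness induces the $L^2$ norm of the frequency response and pooled energy induces its $L^1$ norm (Theorem 1).
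- **Prediction risk under squared loss.** Pooled energy gives a risk bound with no restriction on width, weights, or stability (Theorem 2). The flattest networks fail on the same data (Theorem 3). The gap in sample size is exponential (Corollary 4.1) and is attained by gradient training (Theorem 4).
- **A loop without sequential input.** To recover a rank-one $D\times D$ matrix with a repeated linear block, pooled energy needs $O(D)$ measurements and sharpness needs $\Omega(D^2)$ (Theorem 5).

### Related Work

Label-noise SGD drifts toward minima with small Hessian trace [2, 3]. In untied matrix factorization such minima have nearly minimal nuclear norm and generalize, both at depth two [4] and at greater depth [5]. Flatness is also known to have limits. Its sparsity bias fades with depth in diagonal models [4], and some two-layer networks have flattest minima that generalize poorly [6]. The failure studied here comes from weight sharing in a dense block, and the disagreement term of [1] repairs it.

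For recurrent networks, Zucchet and Orvieto [7] relate long memory to parameter sensitivity. Kamber and Parhi [8] study the largest Hessian eigenvalue and extrapolation to longer sequences. Length-independent generalization bounds are known under stability and norm constraints [9]. Fathollah Pour and Ashtiani [10] prove an exponential gap in $T$ between noisy and noiseless sigmoid networks, with bounds proportional to the number of weights. We compare two penalties on one class and one target, and our bounds do not involve the width.

Close relatives of $S$ and $Q$ occur in digital filter design, where the sensitivity of a known stable filter is minimized over state coordinates [11, 12]. The relative of $Q$ leads there to the sum of the Hankel singular values. Explicit atomic-norm and Hankel penalties are standard in system identification [13, 14], and a Fourier $\ell^1$ bias is known for two-layer linear convolutional networks [15]. Our positive results use the same sparsity principle. To our knowledge, the finite-horizon characterization over all realizations and the resulting separation are new.

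## 2 Recurrent Loops and Gradient Energies

Fix integers $T$ and $0\le\tau\le T/2$. Put $I=\{\tau,\dots,T-1\}$ and $d=|I|$. An input is a vector $x\in\mathbb R^I$, extended by zero. A network $w=(A,b,c)$ of arbitrary finite width computes

$$h_0=0,\qquad h_t=Ah_{t-1}+b\,x_{T-t}\quad(1\le t\le T),\qquad f_w(x)=c^\top h_T .$$

The last $\tau$ loops receive no input. The shared block is $(A,b)$, and every entry of $A$ is a parameter. We call $w$ *nonexpansive* if $\|A\|_{\rm op}\le1$. For $i,j,k\ge0$ write

$$p_i=(A^\top)^ic,\qquad v_j=A^jb,\qquad m_k=c^\top A^kb .$$

Then $\langle p_i,v_j\rangle=m_{i+j}$ and $f_w(x)=\langle m,x\rangle$, where $m=(m_k)_{k\in I}$ is the *response* of $w$.

Application $t=T-i$ contributes $J_t=(p_ih_{t-1}^\top,\ x_ip_i)$ to the gradient of $f_w(x)$ in $(A,b)$, and $h_{t-1}=\sum_jx_{i+j+1}v_j$. The gradient in $c$ is $h_T$. For $x\sim N(0,\mathrm{Id})$, define

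$$S(w)=\mathbb E\Big[\Big\|\sum_tJ_t\Big\|^2+\|h_T\|^2\Big],\qquad Q(w)=\mathbb E\Big[T\sum_t\|J_t\|^2+\|h_T\|^2\Big].$$

With $\bar J=T^{-1}\sum_tJ_t$, the decomposition in [1] becomes

$$Q(w)=S(w)+T\,\mathbb E\sum_t\|J_t-\bar J\|^2 .$$

Neither energy depends on labels. Setting $M_k=\sum_{i+j=k-1}p_iv_j^\top$ gives the closed forms

$$
\begin{aligned}
S(w)&=\sum_{k\in I}\big(\|M_k\|_F^2+\|p_k\|^2+\|v_k\|^2\big),\\
Q(w)&=T\!\!\sum_{i+j+1\in I}\!\!\|p_i\|^2\|v_j\|^2+\sum_{k\in I}\big(T\|p_k\|^2+\|v_k\|^2\big).
\end{aligned}\tag{1}
$$

Given a sample $(x^\nu,y^\nu)_{\nu\le n}$, let $L(w)=n^{-1}\sum_\nu\{f_w(x^\nu)-y^\nu\}^2$. Let $S_n$ and $Q_n$ be the energies with the expectation replaced by the average over training inputs. At an interpolant, $\operatorname{tr}\nabla^2L=2S_n$. If unit-variance label noise is added there, the single-example second moments of Adam and LoopAda under half-squared loss have expected totals $S_n$ and $Q_n$.

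Throughout, $C$ denotes an absolute constant that may change between occurrences, $c_0,c_1,C_1$ are fixed positive absolute constants, and $T\ge C$.

## 3 Penalties Induced on the Predictor

The matrices $M_k$ depend on the realization, and the coefficients $m_k$ with $k\notin I$ are not constrained by the predictor. The next identity removes both kinds of freedom.

**Proposition 3.1 (A trace identity for summed gradients).** *Let $\Gamma_{kl}=\operatorname{tr}(M_kM_l)$. For every network and all $k,l\ge1$,*

$$2\Gamma_{k,l}-\Gamma_{k-1,l+1}-\Gamma_{k+1,l-1}=2m_{k-1}m_{l-1}.\tag{2}$$

*Proof.* We have $\operatorname{tr}(p_iv_j^\top p_{i'}v_{j'}^\top)=m_{i'+j}m_{i+j'}$. Counting the pairs $0\le j<k$, $0\le i'<l$ with $i'+j=a-1$ gives

$$\Gamma_{kl}=\sum_{a+a'=k+l,\ a,a'\ge1}\min(a,a',k,l)\,m_{a-1}m_{a'-1}.$$

For fixed $s=a+a'$, the function $k\mapsto\min(a,a',k,s-k)$ has negative second difference $\mathbf 1_{k=a}+\mathbf 1_{k=a'}$. ∎

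For a finite sequence $z$, put $\widehat z(\omega)=\sum_kz_ke^{\mathrm ik\omega}$. We normalize the circle to have measure one, so that $\|\widehat z\|_{L^2}=\|z\|$.

For an integer $1\le q\le T/8$, let $U=\{0,\dots,q-1\}$ and $I'=\{\tau,\dots,T-2q-1\}$. Define the taper

$$\phi=q^{-2}\,\mathbf 1_{I'}*\mathbf 1_U*\mathbf 1_U .$$

It takes values in $[0,1]$, is supported in $[\tau,T-3]$, and equals one on $[\tau+2q-2,\,T-2q-1]$.

**Theorem 1 (Sharpness and pooled energy induce different norms).** *Every network satisfies*

$$S(w)\ge\tfrac13q^2\,\|\widehat{\phi m}\|_{L^2}^2,\qquad Q(w)\ge Tq^2\,\|\widehat{\phi m}\|_{L^1}^2 .\tag{3}$$

*Conversely, each $m\in\mathbb R^I$ is the response of nonexpansive networks $w'$ and $w''$ with*

$$S(w')\le T^2\|\widehat m\|_{L^2}^2+2T\|\widehat m\|_{L^2},\qquad Q(w'')\le T^3\|\widehat m\|_{L^1}^2+2T^2\|\widehat m\|_{L^1}.$$

Supplementary Section A gives the proof. When $q$ is proportional to $T$, the quadratic terms match up to constants and the taper. Sharpness therefore acts like a ridge penalty on the predictor. Pooled energy favors responses with few frequencies.

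## 4 Prediction Risk in Regression

The examples are independent, with $x\sim N(0,\mathrm{Id})$ and $y=\langle m^\star,x\rangle+\sigma\varepsilon$. The noise $\varepsilon$ is an independent standard normal variable, and $0\le\sigma\le1$. The target is the response of a nonexpansive network $w^\star$ of any width, with

$$\|m^\star\|=1,\qquad \|b^\star\|^2=\|c^\star\|^2\le R/\sqrt T .$$

In particular, $|m_k^\star|\le R/\sqrt T$ and $R\ge1$. The normalized sum of the inputs has $R=\sqrt2$. A normalized combination of $r$ real Fourier basis vectors has $R=O(\sqrt r)$.

The excess prediction risk is $\mathcal R(w)=\|m-m^\star\|^2$, so the zero predictor has risk one. In Sections 4.1–4.3 we assume $n\ge C\log^3T$, and *high probability* means probability at least $1-C/T$.

### 4.1 A Uniform Guarantee from Pooled Energy

Let $\ell$ be a power of two with $2\le\ell\le\min\{T,\max(\tau,c_0n)\}$. Put

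$$\rho=\frac{R^2T\log^2T}{n\ell},\qquad \epsilon=\rho+\sigma\sqrt\rho+\frac{\sigma^2(\ell-\tau)_+}{n},\qquad \lambda_\star=\frac{C_1\epsilon}{R^2T^2}.$$

**Theorem 2 (Pooled energy controls prediction risk).** *With high probability, all networks of all widths satisfy*

$$\tfrac18\mathcal R(w)\le L(w)-L(w^\star)+\lambda_\star Q(w)+C_1\epsilon .\tag{4}$$

*In particular, $\mathcal R(w)\le C\epsilon$ whenever $L+\lambda_\star Q$ is no larger at $w$ than at $w^\star$. If $n\ell\ge CT\log^2T$, both statements also hold with $Q_n$ in place of $Q$ for all nonexpansive networks.*

For $\tau\ge T/4$, taking $\ell\in(\tau/2,\tau]$ bounds the risk by a constant multiple of

$$\frac{R^2\log^2T}{n}+\frac{\sigma R\log T}{\sqrt n}.$$

The proof is in Supplementary Section C.

### 4.2 Prediction Risk of Flat Networks

**Theorem 3 (Flat networks memorize).** *Let $E$ be either $S$ on all networks or $S_n$ on nonexpansive networks. The width may be free or fixed at any value of at least $T$. With high probability, the following holds for all $\lambda>0$ simultaneously. If $w$ minimizes $L+\lambda E$ within a factor of two, or minimizes $E$ among interpolants within a factor of two, then*

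$$\mathcal R(w)\ge1-CR^2\Big\{\Big(\frac nT\Big)^{1/4}+\frac{\log^2T}{n}\Big\}.\tag{5}$$

The bound applies to each target in the class. It is uniform in $\lambda$, so tuning the penalty with knowledge of the true risk does not help. Supplementary Section D gives the proof.

**Corollary 4.1 (Exponential separation in sample size).** *Fix $R$ and let $T\to\infty$, with $\tau\ge T/4$ and $C\log^3T\le n=o(T)$. In probability, the pooled fits of Theorem 2 have risk $o(1)$, and the flat fits of Theorem 3 have risk at least $1-o(1)$. For arbitrary $\tau$, including $\tau=0$, the same holds when $\sqrt T\log T\ll n\ll T$.*

*Proof.* Take $\ell\in(\tau/2,\tau]$ in the first case and $\ell\asymp\sqrt T\log T$ in the second. Then $\epsilon\to0$ and $n\ell/(T\log^2T)\to\infty$. ∎

When $\tau=0$, recent inputs offer a cheap way to memorize. The threshold $\sqrt T$ for the penalty $Q$ is then sharp up to the logarithm (Supplementary Section D).

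### 4.3 Prediction Risk after Gradient Training

Both objectives are nonconvex, but the separation does not require global minimization. For $E\in\{S,Q\}$, use the following procedure.

1. Set $A$ to the cyclic shift on $\mathbb R^{8T}$. Draw $(b,c)$ from any density, and run gradient flow on $L+\lambda E$ in $(b,c)$ to its limit.
2. Train all of $(A,b,c)$ by any method that does not increase $L+\lambda E$.

**Theorem 4 (Risk separation throughout training).** *The first stage converges. With high probability over the sample, each of the following holds for almost every initialization.*

*(a) For $E=Q$ and $\lambda=\lambda_\star$, every iterate of the second stage has $\mathcal R(w)\le C\epsilon$.*

*(b) For $E=S$ and any $\lambda>0$, which may depend on the sample, every iterate of the second stage satisfies (5).*

The step sizes and the stopping time in the second stage are otherwise unrestricted. Supplementary Section E gives the proof.

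### 4.4 A Loop without Sequential Input

Now apply one matrix $A\in\mathbb R^{D\times D}$ repeatedly, and write $A^T$ for its $T$th power. The prediction on a measurement matrix $X$ is $f_A(X)=\langle X,A^T\rangle$. This is the model of [5] with tied layers.

The contributions are $J_t=(A^\top)^{T-t}X(A^\top)^{t-1}$. Define $S_n$ and $Q_n$ as before, without a readout term. The matrices $X^\nu$ have independent standard normal entries, and $y^\nu=\langle X^\nu,uu^\top\rangle$ for a unit vector $u$. The risk is $\|A^T-uu^\top\|_F^2$.

**Theorem 5 (Weight tying and low-rank recovery).** *Let $D$ be even, $T\ge2D+1$, and $CD\le n\le D^2/C$. With probability at least $1-Ce^{-n/C}$:*

*(a) every interpolant that minimizes $Q_n$ within a factor of two has risk at most $CD/n$;*

*(b) every interpolant that minimizes $S_n$ within a factor of two has risk at least $1/4$.*

Here $A$ is unrestricted. Part (a) follows the untied argument of [5]. Part (b) spreads the eigenvalues of $A$ over different $T$th roots, so that contributions cancel. It develops the scalar cancellation example in the supplement of [1]. Supplementary Section F gives the proof.

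## 5 Discussion

In these models, the alignment between disagreement and noise need not be designed. Solutions that reuse the block have contributions that agree, and memorizing solutions have contributions that disagree. Sharpness charges for agreement and so prefers memorization. Adding the disagreement term reverses the preference.

The results have four limits.

- The blocks are linear and dense. Diagonal and nonlinear recurrences have different energies.
- Pooled squares enter as a penalty. We make no claim about the trajectories of LoopAda or Adam, and other regularizers may also learn these targets.
- The training-sample versions of Theorems 2 and 3 assume nonexpansiveness.
- Theorem 4 holds $A$ fixed in its first stage and gives no convergence rate.

---

# Supplementary Material

## Guide to the Proofs

| Result | Main ingredient | Section |
|---|---|---|
| Theorem 1 | Trace identity tested against a Hankel matrix | A |
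| Sample estimates | Random convolutions | B |
| Theorem 2 | Dyadic decomposition of pooled energy | C |
| Theorem 3 | Shift register and averaging over delays | D |
| Theorem 4 | Second-order conditions in the Fourier basis | E |
| Theorem 5 | Cancellation between $T$th roots | F |

We repeatedly use one consequence of Parseval's identity. Any submatrix of $(z_{i+j})$ has operator norm at most $\|\widehat z\|_{L^\infty}$.

## A Proof of Theorem 1

*Step 1: Lower bound for sharpness.* We prove the bound for the smaller quantity $S_A(w)=\sum_{k\in I}\|M_k\|_F^2$. Put $\psi_k=\phi_{k-1}$ and $z_k=\psi_km_{k-1}$. We may assume $z\ne0$. Define

$$\theta_s=\int\frac{\overline{\widehat z(\omega)}}{\widehat z(\omega)}\,e^{\mathrm is\omega}\,\frac{d\omega}{2\pi}.$$

The matrix $(\theta_{k+l})$ has norm at most one, and $\sum_{k,l}z_kz_l\theta_{k+l}=\|z\|^2$. Set

$$Z_{kl}=\theta_{k+l}\,(2\psi_k\psi_l-\psi_{k-1}\psi_{l+1}-\psi_{k+1}\psi_{l-1}).$$

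Since $\psi$ is supported in $[\tau+1,T-2]$, the matrix $Z$ is supported in $I\times I$. Summation by parts and (2) give

$$2\|z\|^2=\sum_{k,l}Z_{kl}\Gamma_{kl}=\sum_{r,r'}\sum_{k,l}Z_{kl}(M_k)_{rr'}(M_l)_{r'r}\le\|Z\|_{\rm op}\,S_A(w).$$

Write $\delta_k^\pm=\psi_{k\pm1}-\psi_k$. The definition of $\phi$ gives $|\delta_k^\pm|\le1/q$ and $|\delta_k^++\delta_k^-|\le2/q^2$. The bracket in $Z_{kl}$ equals

$$-(\delta_k^++\delta_k^-)\psi_l-\psi_k(\delta_l^++\delta_l^-)-\delta_k^-\delta_l^+-\delta_k^+\delta_l^- .$$

Each of these terms multiplies $(\theta_{k+l})$ on the left and right by diagonal matrices. Hence $\|Z\|_{\rm op}\le6/q^2$, and

$$S_A(w)\ge\tfrac13q^2\|\phi m\|^2.\tag{A.1}$$

*Step 2: Lower bound for pooled energy.* Fix $a\in U$. Every pair $i\in U$, $j\in I'+a$ has $i+j+1\in I$. Moreover,

$$\Big(\sum_{i\in U}p_ie^{\mathrm ii\omega}\Big)^{\!\top}\Big(\sum_{j\in I'+a}v_je^{\mathrm ij\omega}\Big)=\sum_k(\mathbf 1_U*\mathbf 1_{I'+a})_k\,m_ke^{\mathrm ik\omega}.$$

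By Cauchy–Schwarz, Parseval, and (1), this function has $L^1$ norm at most $\sqrt{Q(w)/T}$. Its average over $a$ is $q\,\widehat{\phi m}$, which proves the second bound in (3).

*Step 3: Realizations.* Assume $m\ne0$ and put $\mu=\|m\|$. The *shift register* on $\mathbb R^T$ has

$$Ae_j=e_{j+1}\ (0\le j<T-1),\qquad Ae_{T-1}=0,\qquad b=\sqrt\mu\,e_0,\qquad c=m/\sqrt\mu .$$

Its response is $m$. The vectors $v_j$ are orthogonal, and $\|v_j\|^2,\|p_i\|^2\le\mu$. Thus $\|M_k\|_F^2\le k\mu^2$, and (1) gives the bound for $w'$.

Now put $\mu=\|\widehat m\|_{L^1}$. Fourier inversion gives $m_k=\int|\widehat m|\cos(k\omega-\arg\widehat m)\,d\omega/2\pi$. By Carathéodory's theorem, on $I$ this is a finite sum $\sum_a\mu_a\cos(k\omega_a-\vartheta_a)$ with $\mu_a\ge0$ and $\sum_a\mu_a=\mu$. Realize each term by a planar rotation whose input and readout vectors have length $\sqrt{\mu_a}$. The direct sum has $\|p_i\|^2=\|v_j\|^2=\mu$, and (1) gives the bound for $w''$. ∎

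## B Gaussian Estimates

We use the following standard results. Here $\xi$ denotes a standard Gaussian vector.

- **(G1)** [16] The average of $n$ independent copies of a nonnegative Gaussian quadratic form is at most five times its mean, with probability at least $1-e^{-n}$.
- **(G2)** [17] Let $X$ be an $n\times d$ standard Gaussian matrix and $\mathcal K$ a set of unit vectors. With probability at least $1-e^{-t^2/2}$,
$$\inf_{z\in\mathcal K}\|Xz\|\ge\sqrt{n-1}-\mathbb E\sup_{z\in\mathcal K}\langle\xi,z\rangle-t.$$
Applied to $X^\top$, this bounds the $n$th singular value below by $\sqrt{d-1}-\sqrt n-t$.
- **(G3)** [18] Suppose independent positive semidefinite $N\times N$ matrices have norms at most $B$, and their means sum to at least $\mu\,\mathrm{Id}$. Their sum is at least $(\mu/2)\mathrm{Id}$ with probability at least $1-Ne^{-\mu/(8B)}$.
- **(G4)** By Bernstein's inequality, the supremum norm of a scalar or vector trigonometric polynomial of degree at most $T$ is at most twice its maximum on $8T$ equally spaced points.

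Define

$$\Lambda(x)=\max_{J\subseteq I\text{ an interval}}|J|^{-1/2}\,\|\widehat{x\mathbf 1_J}\|_{L^\infty}.$$

By (G4) and a union bound, $\mathbb E\Lambda(\xi)\le C\sqrt{\log T}$. Since $\Lambda$ is 1-Lipschitz, Gaussian concentration gives

$$\mathbb P\{\Lambda(\xi)>C\sqrt{\log T}+t\}\le e^{-t^2/2}.\tag{B.1}$$

**Lemma B.1 (Partial convolutions).** *For $1\le q\le T$ and every real sequence $\gamma$,*

$$\sum_{i=0}^{q-1}\Big(\sum_{k\in I}x_k\gamma_{k+i}\Big)^2\le C\Big(\frac Tq+\log T\Big)\Lambda(x)^2\sum_{i=0}^{q-1}\sum_{k\in I}\gamma_{k+i}^2 .$$

*The same holds with $\gamma_{k-i}$ in place of $\gamma_{k+i}$.*

*Proof.* Let $N_s$ count the pairs $(i,k)$ with $k+i=s$. The sum on the right is $\sum_sN_s\gamma_s^2$. We split $\gamma$ into pieces with disjoint supports.

The piece on $\{N_s\ge q/2\}$ has left side at most $T\Lambda^2\sum\gamma_s^2\le(2T/q)\Lambda^2\sum N_s\gamma_s^2$.

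Since $\min(q,d)\ge q/2$, every other $s$ involves only the first $N_s$ or the last $N_s$ entries of $x$. At each end, group these indices according to $2^r\le N_s<2^{r+1}$. Such a piece has left side at most $2^{r+1}\Lambda^2\sum\gamma_s^2\le2\Lambda^2\sum N_s\gamma_s^2$.

The triangle and Cauchy–Schwarz inequalities combine the $O(\log T)$ pieces by adding their constants. Replacing $i$ by $q-1-i$ gives the last assertion. ∎

**Lemma B.2 (Uniform lower bound).** *Let $\Phi_x$ be nonnegative quadratic forms on a space of dimension at most $T^2$, with mean $\Phi$. Suppose $\Phi_x\le K\Lambda(x)^2\Phi$, where $1\le K\le T^2$. If $n\ge CK\log^2T$, then $n^{-1}\sum_\nu\Phi_{x^\nu}\ge\Phi/4$ with probability at least $1-T^{-3}$.*

*Proof.* Pass to the quotient by the kernel of $\Phi$, and choose coordinates in which $\Phi=\mathrm{Id}$. Replace $\Phi_x$ by zero when $\Lambda(x)^2>C\log T$. By (B.1), the truncated form has mean at least $\mathrm{Id}/2$. Its norm is at most $CK\log T$, so (G3) applies with $\mu=n/2$. ∎

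## C Proof of Theorem 2

Let $I_0=\{k\in I:k<\ell\}\cup\{T-1\}$. For $z\in\mathbb R^I$, let $z'$ denote $z$ with its entries in $I_0$ set to zero. Define

$$\|z\|_\Lambda=\sup_{\Lambda(\xi)\le1}\langle\xi,z\rangle,\qquad V_i=\sum_{j:\,i+j+1\in I}\|v_j\|^2,\qquad P(w)=\sum_{\ell/2\le i<T}\|p_i\|^2V_i .$$

By (1), $P(w)\le Q(w)/T$ and $Q(w^\star)\le3R^2T^2$.

*Step 1: A deterministic bound on the response.* We claim that

$$\|m'\|_\Lambda\le C\sqrt{P(w)\log T/\ell}.\tag{C.1}$$

For each $K\in\{\ell,2\ell,4\ell,\dots\}$ with $K<T$, consider the integer intervals $G=[K/2,K)$ and $I_K=(I\setminus I_0)\cap[K,2K)$. Then

$$\frac K2\sum_{k\in I_K}\xi_km_k=\sum_{i\in G,\ i+j\in I_K}\xi_{i+j}\langle p_i,v_j\rangle .\tag{C.2}$$

Every pair on the right has $i\ge\ell/2$ and $i+j+1\in I$, so it occurs in $P(w)$.

For a dyadic interval $B\subseteq G$, put $H(B)=\{j:B+j\subseteq I_K\}$. Assign each pair $(i,j)$ to the largest dyadic $B\ni i$ with $j\in H(B)$. This partitions the pairs into rectangles. One is $G\times H(G)$. The others are $B\times\{H(B)\setminus H(B^+)\}$, where $B^+$ is the parent of $B$, and their second factor is an interval of at most $|B|$ points.

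On the rectangle of $B$, the sum $i+j$ ranges over a subinterval of $I$ of length at most $2|B|$. The corresponding block of $(\xi_{i+j})$ therefore has norm at most $\Lambda(\xi)\sqrt{2|B|}$. The rectangle contributes to (C.2) at most

$$\Lambda(\xi)\sqrt{2|B|}\,\Big(\sum_{\text{rectangle}}\|p_i\|^2\|v_j\|^2\Big)^{1/2}.$$

Since $\sum_B2|B|=K\log_2K$, Cauchy–Schwarz bounds (C.2) by $\Lambda(\xi)\sqrt{P(w)K\log_2K}$. Divide by $K/2$ and sum over $K$ to obtain (C.1).

*Step 2: From training error to risk.* Let $X$ be the design matrix. Let $\mathcal K$ consist of the unit vectors with $\|z'\|_\Lambda\le c_1\sqrt{n/\log T}$. Since $|I_0|\le c_0n+1$, small choices of $c_0$ and $c_1$ give

$$\mathbb E\sup_{z\in\mathcal K}\langle\xi,z\rangle\le\sqrt{|I_0|}+c_1\sqrt{n/\log T}\ \mathbb E\Lambda(\xi)\le\sqrt n/4 .$$

By (G2), with high probability $\|Xz\|\ge\sqrt n/2$ on $\mathcal K$. Treating directions inside and outside $\mathcal K$ separately, every $\Delta\in\mathbb R^I$ then satisfies

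$$\|\Delta\|^2\le\frac4n\|X\Delta\|^2+\frac{\log T}{c_1^2n}\|\Delta'\|_\Lambda^2 .\tag{C.3}$$

Take $\Delta=m-m^\star$ and $\kappa=1+Q(w)/(RT)^2$. Applying (C.1) to $w$ and to $w^\star$ gives

$$n^{-1}\log T\,\|\Delta'\|_\Lambda^2\le C\rho\kappa .\tag{C.4}$$

*Step 3: Response noise.* Expanding the loss gives

$$n^{-1}\|X\Delta\|^2=L(w)-L(w^\star)+2\sigma n^{-1}\langle X^\top\varepsilon,\Delta\rangle .$$

We have $X^\top\varepsilon=\|\varepsilon\|\xi$ with $\xi$ standard Gaussian. With high probability,

$$\|\varepsilon\|^2\le5n,\qquad\Lambda(\xi)\le C\sqrt{\log T},\qquad\|\xi_{I_0}\|^2\le C(|I_0|+\log T).$$

Also $\langle\xi,\Delta\rangle\le\|\xi_{I_0}\|\|\Delta\|+\Lambda(\xi)\|\Delta'\|_\Lambda$. The noise term is therefore at most

$$\tfrac18\|\Delta\|^2+C\sigma^2(|I_0|+\log T)/n+C\sigma\sqrt{\rho\kappa}.$$

Combine this with (C.3) and (C.4), using $\kappa\ge1$, $|I_0|\le(\ell-\tau)_++1$, and $\log T/n\le\rho$. The result is $\|\Delta\|^2/8\le L(w)-L(w^\star)+C_1\epsilon\kappa$, which is (4). The bound on $Q(w^\star)$ gives the stated consequence.

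*Step 4: The training-sample energy.* Set $v_j=0$ for $j<0$, and let

$$V_{i,n}=n^{-1}\sum_\nu\Big\|\sum_{k\in I}x_k^\nu v_{k-1-i}\Big\|^2 .$$

Apply Lemmas B.1 and B.2 for every integer $q\in[\ell/2,T]$. The resulting inequalities hold for all scalar sequences, and hence for each coordinate of $(v_j)$. With high probability, all networks and all these $q$ satisfy

$$\sum_{i<q}V_{i,n}\ge\frac14\sum_{i<q}V_i.$$

For a nonexpansive network, $a_i=\|p_i\|^2$ is nonincreasing on $0\le i<T$. With the convention $a_T=0$, summation by parts gives

$$\frac{Q_n(w)}T\ge\sum_{i<T}a_iV_{i,n}=\sum_{q=1}^T(a_{q-1}-a_q)\sum_{i<q}V_{i,n}\ge\frac14P(w).$$

Steps 2 and 3 used $Q(w)$ only to bound $P(w)$, so they apply with $Q_n(w)$. Finally, (G1) gives $Q_n(w^\star)\le15R^2T^2$. ∎

## D Proof of Theorem 3

Put $\delta=(n/T)^{1/4}+C\log^2T/n$ and $q=\lceil\delta T\rceil$. We may assume $\delta\le1/16$, since otherwise (5) is trivial. Then $q\le2\delta T\le T/8$ and $n\le T/8$. Let $I^\circ=\{k:\tau+4q\le k<T-2q\}$.

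*Step 1: A flat interpolant.* With high probability, (G1) gives $\|y\|^2\le10n$, and (G2) bounds the $n$th singular value of $X$ below by $\sqrt T/C$. The minimum-norm solution of $Xm=y$ then satisfies

$$\|m^\circ\|^2\le Cn/T .\tag{D.1}$$

Let $w^\circ$ be its shift register, padded with zeros to the required width. It is nonexpansive, and Theorem 1 gives $S(w^\circ)\le CnT$.

For $S_n$, apply (G1), (G4), and a union bound. With high probability, $n^{-1}\sum_\nu|\widehat{x^\nu\mathbf 1_J}(\omega)|^2\le20T$ for all intervals $J$ and all $\omega$.

Entry $(r,j)$ of $\nabla_Af_{w^\circ}(x)$ is $\sum_{i\ge0}x_{i+j+1}m^\circ_{i+r}$. Each column is thus a correlation of $m^\circ$ with a segment of $x$. By Parseval, its mean squared norm over the sample is at most $20T\|m^\circ\|^2$. In the same way, the gradients in $b$ and $c$ each contribute at most $20T\|m^\circ\|$. Hence $S_n(w^\circ)\le CnT$.

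Since $L(w^\circ)=0$, every approximate minimizer in the theorem satisfies

$$E(w)\le2E(w^\circ)\le CnT .\tag{D.2}$$

*Step 2: Small sharpness forces a small response.* We show that

$$E(w)\ge\tfrac1{12}q^2\|m_{I^\circ}\|^2 .\tag{D.3}$$

For $E=S$, this follows from (A.1). Now let $E=S_n$ and let $w$ be nonexpansive.

For $i,j\in U$, consider the delayed network $w^{ij}=(A,v_j,p_i)$. Its response at lag $k$ is $m_{k+i+j}$. Its gradient in the recurrent matrix is $(A^\top)^i\,\nabla_Af_w\,(A^\top)^j$, whose Frobenius norm is at most $\|\nabla_Af_w\|_F$. With $s=k+i+j$, the coefficient of $x_k$ in this gradient is $\alpha_j(s)-\beta_i(s)$, where

$$\alpha_j(s)=\sum_{0\le r<s-j}p_rv_{s-1-r}^\top,\qquad \beta_i(s)=\sum_{0\le r<i}p_rv_{s-1-r}^\top .$$

For arbitrary *scalar* arrays $\alpha,\beta$, define

$$\Phi_x(\alpha,\beta)=\sum_{i,j\in U}\Big(\sum_{k\in I}x_k\{\alpha_j(k+i+j)-\beta_i(k+i+j)\}\Big)^2 .$$

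Its mean is $\Phi=\sum_s\Phi^{(s)}$, where $\Phi^{(s)}$ sums $\{\alpha_j(s)-\beta_i(s)\}^2$ over the edge set $G_s=\{(i,j)\in U^2:s-i-j\in I\}$. Subtracting a common function of $s$ from both arrays changes neither form. We choose that function as follows.

Fix $s$ with $G_s\ne\emptyset$, and omit it from the arrays. Since $d\ge2q$, at most one end of $I$ constrains $G_s$. After reflecting both indices if necessary, $G_s=\{(i,j)\in U^2:i+j\le r\}$ for some $r\ge0$. Put $r'=\min(q-1,\lfloor r/2\rfloor)$, and center the arrays so that $\sum_{j\le r'}\alpha_j=0$. Because $G_s$ contains $[0,r']^2$,

$$(r'+1)\sum_{j\le r'}(\alpha_j^2+\beta_j^2)\le\Phi^{(s)}.$$

Every edge has an endpoint with index at most $r'$, and every degree is at most $2(r'+1)$. On each edge,

$$\alpha_j^2+\beta_i^2\le2(\alpha_j-\beta_i)^2+3\min(\alpha_j^2,\beta_i^2).$$

Summing gives $\sum_{G_s}(\alpha_j^2+\beta_i^2)\le8\Phi^{(s)}$.

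Now apply Lemma B.1 to the centered $\alpha_j$ for each fixed $j$, and to the centered $\beta_i$ for each fixed $i$. This yields

$$\Phi_x\le C(T/q+\log T)\Lambda(x)^2\Phi.$$

By the choice of $q$, Lemma B.2 applies. Use its conclusion on each entry of the matrix-valued arrays and add. With high probability, all nonexpansive networks satisfy

$$S_n(w)\ge\frac1{4q^2}\sum_{i,j\in U}S_A(w^{ij}).$$

For every $i,j\in U$, the set $\{\phi=1\}$ shifted by $i+j$ contains $I^\circ$. Applying (A.1) to each $w^{ij}$ proves (D.3).

*Step 3: Risk.* By (D.2) and (D.3), $\|m_{I^\circ}\|\le C\sqrt{nT}/q\le C\delta$. At most $6q$ lags lie outside $I^\circ$, and $|m_k^\star|^2\le R^2/T$. Therefore

$$\mathcal R(w)\ge\|m^\star_{I^\circ}\|^2-2\|m_{I^\circ}\|\ge1-6qR^2/T-C\delta\ge1-CR^2\delta .\qquad∎$$

**The threshold when $\tau=0$.** Suppose $C\log^3T\le n=o(\sqrt T)$, and fix $R$. By (G1) and (G2), with high probability the lags $0,\dots,4n-1$ support an interpolant of norm at most $C$. Its shift register of width $4n$ has $Q\le CTn^2$. By (3), any minimizer of $L+\lambda Q$ within a factor of two then has $\|\widehat{\phi m}\|_{L^1}\le Cn/q$. Since $\|\widehat{m^\star}\|_{L^\infty}\le\sqrt T$,

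$$\mathcal R(w)\ge\sum_k\phi_k(m_k-m_k^\star)^2\ge1-4qR^2/T-Cn\sqrt T/q .$$

Choosing $n\sqrt T\ll q\ll T$ gives risk at least $1-o(1)$.

## E Proof of Theorem 4

*Step 1: The limit of the first stage.* For orthogonal $A$, (1) gives $E\ge d(\|b\|^2+\|c\|^2)$. The objective is thus a coercive polynomial in $(b,c)$. Its gradient flow is bounded, and it converges to a critical point by Łojasiewicz's theorem [19].

For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to an unstable fixed point form a null set [20]. Apply this to the time-one map of the flow. For almost every initialization, the Hessian at the limit is positive semidefinite.

*Step 2: Conditions at the limit.* The eigenvalues of $A$ are $e^{\mathrm i\omega}$ on a grid of $8T$ frequencies. Let $\beta_\omega$ and $\gamma_\omega$ be the squared moduli of the coordinates of $b$ and $c$ in a unitary eigenbasis. By (1),

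$$E=E_A+d\sum_\omega\beta_\omega+d'\sum_\omega\gamma_\omega,\qquad E_A=\sum_{\omega,\omega'}W(\omega-\omega')\beta_\omega\gamma_{\omega'}.$$

For $Q$, we have $d'=Td$, and $W$ is the constant $T\sum_{k\in I}k\le T^3$. For $S$, we have $d'=d$ and

$$W(\vartheta)=\sum_{k\in I}\frac{\sin^2(k\vartheta/2)}{\sin^2(\vartheta/2)}.$$

Put $B=W*\gamma+d$ and $B'=W*\beta+d'$. Regard $L$ as a convex function of the response. Let $z=\nabla_mL$ and $Z=\sum_kz_kA^k$.

On the real invariant subspace belonging to $\pm\omega$, the map $Z$ is $|\widehat z(\omega)|$ times an isometry. The components of $b$ and $c$ in this subspace satisfy the stationarity equations

$$Z^\top c=-2\lambda B_\omega b,\qquad Zb=-2\lambda B'_\omega c.$$

If either component is nonzero, both are, and $|\widehat z(\omega)|^2=4\lambda^2B_\omega B'_\omega$. If both vanish, a perturbation $(\dot b,\dot c)$ in the subspace leaves $m$ unchanged to first order. The second-order change in the objective is then

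$$\dot c^\top Z\dot b+\lambda B_\omega\|\dot b\|^2+\lambda B'_\omega\|\dot c\|^2,$$

which must be nonnegative. In both cases,

$$|\widehat z(\omega)|^2\le4\lambda^2B_\omega B'_\omega\quad\text{on the grid}.\tag{E.1}$$

Stationarity under common scaling of $b$ and $c$ gives $\langle z,m\rangle=-\lambda(E+E_A)$. By convexity, every $\widetilde m\in\mathbb R^I$ satisfies

$$L+\lambda E\le L(\widetilde m)-\lambda E_A+|\langle z,\widetilde m\rangle|.\tag{E.2}$$

*Step 3: Pooled energy.* Stationarity under $(b,c)\mapsto(tb,c/t)$ gives $\|b\|^2=T\|c\|^2$. Hence

$$\sqrt{B_\omega B'_\omega}=\sqrt{WE_A}+d\sqrt T\le T^{3/2}(\sqrt{E_A}+1).$$

Von Neumann's inequality for the contraction $A^\star$ states that $\|\sum_kz_k(A^\star)^k\|_{\rm op}\le\|\widehat z\|_{L^\infty}$. With (G4) and (E.1), it gives

$$|\langle z,m^\star\rangle|\le RT^{-1/2}\|\widehat z\|_{L^\infty}\le4\lambda RT(\sqrt{E_A}+1).$$

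Take $\widetilde m=m^\star$ in (E.2) and maximize over $E_A\ge0$. This gives $L+\lambda Q\le L(w^\star)+8\lambda R^2T^2$. The second stage preserves this inequality, so (4) proves part (a).

*Step 4: Sharpness.* For $|\vartheta|\le\pi$,

$$\sum_{k\in I}\sin^2(k\vartheta/2)\asymp T\min(1,T^2\vartheta^2).$$

When $|\vartheta|\le\pi/T$, this follows from $\sin^2(k\vartheta/2)\asymp k^2\vartheta^2$. Otherwise it follows from the Dirichlet kernel bound $|\sum_{k\in I}e^{\mathrm ik\vartheta}|\le(1-1/C)d$.

At the $j$th grid point, with $|j|\le4T$, we therefore have $W\asymp T^3/(1+j^2)$. Consequently $\sum W\le CT^3$ and $W*W\le CT^3W$. Parseval's identity on the grid and (E.1) give

$$\|z\|^2\le\frac{4\lambda^2}{8T}\sum_\omega(W*\gamma+d)_\omega(W*\beta+d)_\omega\le C\lambda^2T^2(S+1).$$

As in Section D, we may assume (D.1). Take $\widetilde m=m^\circ$ in (E.2), and put $F=L/\lambda+S$. Then $F\le C\sqrt{nT(F+1)}$, so $F\le CnT$. Every later iterate has $S\le CnT$, and Steps 2 and 3 of Section D prove part (b). ∎

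## F Proof of Theorem 5

For $n\ge CD$, the Gaussian restricted isometry theorem [21] gives, with the stated probability,

$$\tfrac12\|\Delta\|_F^2\le n^{-1}\sum_\nu|\langle X^\nu,\Delta\rangle|^2\le2\|\Delta\|_F^2\tag{F.1}$$

for all real $\Delta$ of rank at most two. Taking real and imaginary parts extends (F.1) to complex matrices of rank one.

*Step 1: Pooled energy.* Each entry of $J_t$ is a rank-one measurement of $X$. Thus $Q_n(A)/T$ is within a factor of two of

$$\sum_{t=1}^T\|A^{T-t}\|_F^2\|A^{t-1}\|_F^2.$$

At the interpolant $A=uu^\top$, this sum is $T-2+2D\le2T$. For any $A$, the nuclear norm satisfies $\|A^T\|_*\le\|A^t\|_F\|A^{T-t}\|_F$. As in [5], the arithmetic–geometric mean inequality then bounds the sum below by $T\|A^T\|_*^{2-2/T}$.

For an approximate minimizer, $\Delta=A^T-uu^\top$ therefore has $\|\Delta\|_*\le C$ and lies in the kernel of the measurements. Matrices of unit Frobenius norm and nuclear norm at most $r$ have Gaussian width at most $2r\sqrt D$. By (G2), every kernel element satisfies $\|\Delta\|_F\le C\sqrt{D/n}\,\|\Delta\|_*$. This proves part (a).

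*Step 2: Accurate networks are sharp.* Let $\zeta$ be an eigenvalue of $A$, with unit right and left eigenvectors $v$ and $l$. The derivative of $A\mapsto A^T$ in the direction $vl^*$ is $T\zeta^{T-1}vl^*$. Writing $\varrho$ for the spectral radius, (F.1) gives

$$S_n(A)\ge\tfrac12T^2\varrho(A^T)^{2-2/T}.\tag{F.2}$$

Suppose $\|A^T-uu^\top\|_F<1/2$. Along the segment from $uu^\top$ to $A^T$, the Bauer–Fike theorem confines the eigenvalues to the disjoint open discs of radius $1/2$ about $0$ and $1$. By continuity, one eigenvalue remains in the second disc. Hence risk below $1/4$ implies $\varrho(A^T)>1/2$.

*Step 3: A flat interpolant.* Let $M^\circ$ be the skew-symmetric interpolant of least Frobenius norm. The skew-symmetric matrices have dimension $D(D-1)/2$, and $\|y\|^2\le2n$. Thus (G2) gives $\|M^\circ\|_F^2\le Cn/D^2$.

In a suitable orthonormal basis, $M^\circ$ is a direct sum of blocks $s_a\operatorname{Rot}(\pi/2)$, with $s_a\ge0$ and $1\le a\le D/2$. Let $A^\circ$ have the blocks

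$$s_a^{1/T}\operatorname{Rot}\{(\pi/2+2\pi a)/T\}.$$

Then $A^\circ$ is real and normal, and $(A^\circ)^T=M^\circ$. Order its eigenvalues $\zeta_1,\dots,\zeta_D$ by their assigned arguments. These arguments lie in $[-\pi/2,\pi/2]$ and are at least $2\pi/T$ apart. With $r=\max(|\zeta_a|,|\zeta_b|)$, it follows that $|\zeta_a-\zeta_b|\ge2r|a-b|/T$.

Let $e_a$ be orthonormal eigenvectors. The derivative of the power map multiplies $e_ae_b^*$ by $g_{ab}=\sum_{t<T}\zeta_a^t\zeta_b^{T-1-t}$. Summing the geometric series gives

$$|g_{ab}|\le\frac{T\,r^{T-1}}{\max(1,|a-b|)} .$$

By (F.1) and Hölder's inequality,

$$S_n(A^\circ)\le2\sum_{a,b}|g_{ab}|^2\le CT^2\sum_a|\zeta_a|^{2T-2}\le CT^2D^{1/T}\|M^\circ\|_F^{2-2/T}.$$

Since $D^{1/T}\le2$, comparison with (F.2) shows that every approximate minimizer of $S_n$ has $\varrho(A^T)\le C\sqrt n/D$. This is below $1/2$ in the stated range of $n$, so Step 2 proves part (b). ∎
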